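\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\sumk}{\sum_{i=1}^k}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\hV}{\hat{\mathcal V}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Testing homogeneity of proportions from arbitrarily sparse binomial data: uniform size and minimax power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park (2017) proposed two tests for the homogeneity of many binomial proportions and proved that they have the correct asymptotic size when the common proportion is not too small. We show that his first test needs no condition on this proportion. If no group holds a non-vanishing share of the sample, its largest rejection probability over the whole null hypothesis converges to $\alpha$ for every $\alpha\le 1-\Phi(1)\approx0.159$. This includes regimes in which the statistic is not asymptotically normal. The range of $\alpha$ is sharp, and the property fails for the second test, whose size can reach about $0.20$ at $\alpha=0.05$. We also show that the first test attains the minimax separation rate for arbitrarily unbalanced sample sizes, and the exact minimax power when the smallest group is not too small.
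\\
\noindent{\bf keywords}: Homogeneity of proportions; minimax test; self-normalized sum; sparse data; uniform size
\end{abstract}

\section{Introduction}
A meta-analysis of a rare event has to decide whether many studies of very different sizes share one event probability. The usual chi-square approximation is unreliable for such data. For $k$ independent counts $X_i\sim Binomial(n_i,\pi_i)$, Park (2017) estimated the between-group variation without bias and standardized the estimate in two ways. His statistic $T_{new1}$ estimates the variance group by group, and $T_{new2}$ estimates it from the pooled data. His Theorem 2 states that both are asymptotically $N(0,1)$ when all $\pi_i$ equal $\pi$, under conditions that include
\begin{equation}\label{park}
\frac1{k\theta^3}\sumk\frac1{n_i}\to0,\qquad\theta=\pi(1-\pi).
\end{equation}
With a common sample size $n$, this reads $n\theta^3\to\infty$, so the expected count in each group must diverge. Moreover $\pi$ is unknown, and the size of a test is a supremum over all its values, including those that violate (\ref{park}).

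The closest later work is that of Cai, Ke and Turner (2023), who studied a multinomial version of the same unbiased estimate. They proved asymptotic normality and found the order of the detection boundary. They assume that cell probabilities stay away from one, which for two categories excludes $\pi\to0$. Kania, Wasserman and Balakrishnan (2025) allow rare events. They obtained minimax rates, up to constants, in a random effects model with a common number of trials. No central limit theorem can cover every $\pi$, because very sparse chi-square type statistics have Poisson limits (Rempa{\l}a and Weso{\l}owski (2016)).

In this paper we show that $T_{new1}$ keeps its level even where normality fails. We prove a one-sided bound on its null distribution that holds for all sample sizes and all $\pi$. The proof combines the recent solution of Gaffke's conjecture by Vlassis and Thomas (2026) with a sharp inequality for sums of exponential variables, which we prove here. We then obtain the power function under a single Lindeberg type condition and compare it with that of the best possible test.

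Section 2 states the results, Section 3 gives numerical examples, and Section 4 concludes. The proofs are in the Appendix.

\section{Testing the homogeneity of proportions with arbitrarily sparse data}
Throughout, $k\ge2$ and $n_i\ge4$. The second restriction is needed for $T_{new1}$ to be defined. Limits are taken along triangular arrays as $k\to\infty$, and $C$ is an absolute constant that may change from line to line. We write $\phi$ for the standard normal density, $\bar\Phi=1-\Phi$ for its upper tail, and $z_{1-\alpha}=\bar\Phi^{-1}(\alpha)$.

\subsection{The Test Statistics}
The null hypothesis is $H_0:\pi_1=\cdots=\pi_k\equiv\pi$, with $\pi$ unknown. Put
\[
N=\sumk n_i,\quad r_i=\frac{n_i}N,\quad\bar\pi=\sumk r_i\pi_i,\quad\theta_i=\pi_i(1-\pi_i),\quad\bar\theta=\bar\pi(1-\bar\pi),\quad a_i=\frac{2n_i}{n_i-1}.
\]
With $(x)_l=x(x-1)\cdots(x-l+1)$, the unique unbiased estimators of $\theta_i$ and $\theta_i^2$ based on $X_i$ are
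\[
s_i=\frac{X_i(n_i-X_i)}{(n_i)_2},\qquad q_i=\frac{(X_i)_2(n_i-X_i)_2}{(n_i)_4}.
\]
Park's estimator of $\Delta=\sumk n_i(\pi_i-\bar\pi)^2$ and his first variance estimator are
\[
T=\sumk n_i(\hat\pi_i-\hat{\bar\pi})^2-\sumk(1-r_i)s_i,\qquad\hV_1=\sumk(\cA_{1i}q_i+\cA_{2i}s_i),
\]
where $\hat\pi_i=X_i/n_i$, $\hat{\bar\pi}=\sum_iX_i/N$, $\cA_{1i}=(1-1/N)^2a_i-4n_i/N^2$ and $\cA_{2i}=n_i/N^2$. Since $2<a_i\le8/3$ and $N\ge4k$,
\begin{equation}\label{coef}
(1-1/k)a_i\le\cA_{1i}\le a_i.
\end{equation}
The estimator $\hV_{1*}$ has the same form, with $q_i$ and $s_i$ computed from $(\sum_jX_j,N)$ in place of $(X_i,n_i)$. The statistics are $T_{new1}=T/\hV_1^{1/2}$ and $T_{new2}=T/\hV_{1*}^{1/2}$. To allow a zero denominator, we read $T_{new1}>z$ as $T>z\hV_1^{1/2}$, and likewise for $T_{new2}$.

\begin{remark}
Our $\cA_{1i}$ is the exact coefficient of $\theta_i^2$ in the variance computed in Lemma 2 of Park (2017). The expression printed there exceeds it by $(1-r_i)^2(3n_i-2)/(n_i-1)^2$. Since $q_i\ge0$, our upper bounds on the size hold for that version too. The limit statements hold for it when $\min_in_i\to\infty$.
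\end{remark}

Let $Y_i=X_i-n_i\pi_i$ and $U_i=Y_i^2/n_i-s_i$. Expanding the square gives
\begin{equation}\label{dec}
T=\Delta+\sumk U_i+2\sumk(\pi_i-\bar\pi)Y_i+\sumk r_is_i-\frac1N\Big(\sumk Y_i\Big)^2.
\end{equation}
Both $\sum_ir_is_i$ and $N^{-1}(\sum_iY_i)^2$ are nonnegative with mean $\sum_ir_i\theta_i\le\min(\bar\theta,\max_i\theta_i)$. The next lemma shows that $U_i/\theta_i$ is bounded below, however heavy its right tail may be.

\begin{lemma}\label{mom}
Let $\theta_i>0$, $\ell_i=\min(1,n_i\theta_i)$, $\xi_i=U_i/\theta_i$ and $v_i=a_iq_i/\theta_i^2$. Then $\xi_i\ge-4$, $E\xi_i=0$, $E\xi_i^2=Ev_i=a_i$, and
\[
E\xi_i^4+Ev_i^2\le C\ell_i^{-2},\qquad E|\xi_i^2-v_i|\le C\ell_i,\qquad E(\xi_i^2-v_i)^2\le C\ell_i^{-1}.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsection{Size of the Tests}
Two inequalities take the place of the central limit theorem. Let $\cE_0,\cE_1,\ldots$ be exponential with mean one and let $G$ be standard normal, all independent.

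\begin{lemma}\label{expo}
If $\sigma,w_1,\ldots,w_m\ge0$ and $\sigma^2+\sum_jw_j^2=1$, then for every $z\ge1$,
\[
P\Big(\sigma G+\sum_{j=1}^mw_j(\cE_j-1)\le-z\Big)\le\bar\Phi(z).
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The proof differentiates with respect to the weights, a technique of Sz\'ekely and Bakirov (2003). Hallman (2024) used it to order the tails of gamma sums with a fixed variance beyond a threshold, for which he conjectured an upper bound. Our application needs the explicit threshold $z=1$.

\begin{lemma}\label{self}
Let $\xi_1,\ldots,\xi_k$ be any independent variables with mean zero and $\xi_i\ge-c$, where $c>0$. Put $S=\sum_i\xi_i$ and $Q=\sum_i\xi_i^2$. For all $z\ge1$, $h\ge0$ and $b>0$,
\[
P\big(S\ge(z-h)\sqrt Q,\ Q\ge b^2\big)\le\bar\Phi(z)+h+5c/b.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

Under $H_0$, define
\[
K=\sumk\min(1,n_i\theta).
\]
Up to constant factors, this is the expected number of groups in which both outcomes occur. Our main result is the following.

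\begin{theorem}\label{size}
Under $H_0$, for all sample sizes, all $0<\pi<1$ and all $z\ge1$,
\[
P(T_{new1}>z)\le\bar\Phi(z)+CK^{-1/6}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The unknown $\pi$ can be removed from this bound.

\begin{corollary}\label{unif}
Let $r=\max_in_i/N$ and $0<\alpha\le\bar\Phi(1)$. Under $H_0$,
\[
\sup_{0\le\pi\le1}P_\pi(T_{new1}>z_{1-\alpha})\le\alpha+Cr^{1/13}.
\]
If $r\to0$, the left side converges to $\alpha$.
\end{corollary}
\begin{proof}
Interchanging successes and failures changes neither $T$ nor $\hV_1$, so let $\pi\le1/2$. Since $\min(1,n_i\theta)\ge r_i\min(1/r,N\theta)$, we have $K\ge\min(1/r,N\theta)$. If $N\theta\ge r^{-6/13}$, Theorem \ref{size} gives the bound. Otherwise
\[
P(\max_iX_i\ge2)\le\sumk n_i^2\pi^2/2\le2r(N\theta)^2\le2r^{1/13}.
\]
When all $X_i\le1$, we have $s_i=X_i/n_i$ and $T=(M-M^2)/N\le0$, where $M=\sum_iX_i$, so the test does not reject. This proves the bound. At $\pi=1/2$ the rejection probability tends to $\alpha$ by Theorem \ref{power} below.
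\end{proof}

For equal sample sizes, $k\to\infty$ is therefore the only requirement. The next theorem shows that the choice of statistic, the range of $z$ and the use of $K$ in place of $k$ all matter.

\begin{theorem}\label{sharp}
The following hold under $H_0$.
\begin{enumerate}
\item Let $n_i=k$ for all $i$, $z\ge1$ and $\mu_z=(\sqrt{z^2+4}-z)^2/4$. Then
\[
\liminf_k\sup_\pi P_\pi(T_{new2}>z)\ge1-e^{-\mu_z}>\bar\Phi(z).
\]
\item Let $n_i=k$ for all $i$ and $0<z<1$. Then $\liminf_k\sup_\pi P_\pi(T_{new1}>z)>\bar\Phi(z)$.
\item For $z>1$ there is $c_z>0$ such that, for each large integer $m$, some array has $k\to\infty$, $K\to m$ and $\lim_kP(T_{new1}>z)\ge\bar\Phi(z)+c_zm^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\subsection{Comparison of Powers}
We first give the power function. For arbitrary $\bpi=(\pi_1,\ldots,\pi_k)$ with some $\theta_i>0$, let
\[
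V=\sumk a_i\theta_i^2,\qquad L=\frac1V\sumk\theta_i^2\min\Big\{1,\frac{(\theta_i+1/n_i)^2}V\Big\}.
\]

\begin{theorem}\label{power}
If $L\to0$, then $P(T_{new1}>z)-\bar\Phi(z-\Delta/\sqrt V)\to0$ for every real $z$. If $H_0$ also holds, both $T_{new1}$ and $T_{new2}$ converge in distribution to $N(0,1)$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
Under $H_0$ we have $L\le C/k+(C/k)\sum_i\min\{1,(kn_i^2\theta^2)^{-1}\}$. Since $\min(1,x^2)\le x$ for $x\ge0$, (\ref{park}) implies $L\to0$. For equal sample sizes, $n\theta^3\to\infty$ is relaxed to $n\theta\sqrt k\to\infty$. Under alternatives, the lower and upper bounds on $|\pi_i-\bar\pi|$ in Theorem 3 of Park (2017) are not needed.
\end{remark}

We now compare $T_{new1}$ with all other tests, including those that know the null value $p$. By symmetry we take $0<p\le1/2$. Define
\[
n_*=\min_in_i,\qquad\tau=\bar\theta\sqrt k+\frac1{n_*},\qquad A=\sumk a_i,\qquad\mathcal N(p)=\{\bpi:|\bar\pi-p|\le p/2\}.
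\]

\begin{theorem}\label{minimax}
Fix $0<\alpha\le1/2$ and let $z=z_{1-\alpha}$. The sample sizes are arbitrary.
\begin{enumerate}
\item If $\rho\ge1$ and $\Delta\ge\rho\tau$, then $P(T_{new1}>z)\ge1-C(1+z)\rho^{-1/4}$.
\item Let $Np\ge1$ and $0<\rho\le1/40$. Every test with level $\alpha$ at $\pi_i\equiv p$ has power at most $\alpha+C\sqrt\rho$ at some $\bpi\in\mathcal N(p)$ with $\Delta\ge\rho\tau$.
\item Let $n_*p\sqrt k\to\infty$, fix $\rho>0$, and put $\Theta_k=\{\bpi\in\mathcal N(p):\Delta\ge\rho\bar\theta\sqrt A\}$. Then
\[
\inf_{\bpi\in\Theta_k}P_{\bpi}(T_{new1}>z)\to\bar\Phi(z-\rho).
\]
Every sequence of tests $\psi_k$ with asymptotic level $\alpha$ at $\pi_i\equiv p$ satisfies
\[
\limsup_k\inf_{\bpi\in\Theta_k}E_{\bpi}\psi_k\le\bar\Phi(z-\rho).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Thus, when $r\to0$ and $\alpha\le\bar\Phi(1)$, one test has asymptotic size $\alpha$ over the whole null hypothesis and attains the optimal separation rate $\tau$ at every $p\ge1/N$. A condition like the one in part 3 is needed. If $n_*p\sqrt k\to0$ and $Np\ge1$, part 2 shows that no level $\alpha$ test has limiting minimum power above $\alpha$ on $\Theta_k$.

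\section{Numerical Examples}
Take $n_i=k$ and $\pi=\sqrt{2\mu}\,k^{-3/2}$. The proof of Theorem \ref{sharp} shows that, in the limit, $T_{new1}$ rejects when $W-\mu>z\sqrt W$ and $T_{new2}$ rejects when $W-\mu>z\sqrt\mu$, where $W\sim Poisson(\mu)$. Table 1 lists these Poisson probabilities. Neither statistic has a normal limit here, but only $T_{new2}$ exceeds the nominal level. The lower bound $1-e^{-\mu_z}$ on its size is about $0.20$ at $\alpha=0.05$ and about $0.13$ at $\alpha=0.01$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
\hline
$\mu$&0.2&0.5&1&3&5&10\\
\hline
$T_{new1}$&0.000&0.002&0.004&0.012&0.014&0.027\\
$T_{new2}$&0.181&0.090&0.080&0.084&0.068&0.049\\
\hline
\end{tabular}
\caption{Limiting Type I errors at $\alpha=0.05$.}
\end{table}

\section{Concluding Remarks}
Under (\ref{park}) the two tests have the same null limit, but they differ once every value of $\pi$ is allowed. A rare pair of events in a small group inflates $T$. It inflates $\hV_1$ by a matching amount, whereas $\hV_{1*}$ hardly changes. This protects the size of $T_{new1}$ at all customary levels, and Theorem \ref{minimax} shows that the test is still minimax. We have not optimized the constant or the exponent $1/6$ in Theorem \ref{size}. By Theorem \ref{sharp} the best exponent is at most $1/2$, and its value remains open.

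\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{mom}}
Drop the index $i$. By symmetry let $\pi\le1/2$, so that $\pi\le2\theta$. Put $\lambda=n\pi$. Then $\ell$ lies between $\min(1,\lambda)/2$ and $\min(1,\lambda)$. Writing $X$ as a sum of Bernoulli variables $I_j$, we have
\begin{equation}\label{U}
U=\frac{(X)_2}{n-1}-2\pi X+\lambda\pi=\frac2{n-1}\sum_{j<j'}(I_j-\pi)(I_{j'}-\pi).
\end{equation}
This gives $E\xi=0$ and $E\xi^2=a=Ev$. From $s\le X/n$ and $q\le(X)_2/(n)_2$ we get
\begin{equation}\label{crude}
|\xi|\le2(Y^2+X)/\lambda,\qquad v\le CX^2/\lambda^2.
\end{equation}

Suppose $\lambda\ge1$. Then $U\ge(Y^2-Y)/n-\pi\ge-1/(4n)-\pi\ge-2\pi$, so $\xi\ge-4$. The binomial bounds $EY^8\le C\lambda^4$ and $EX^4\le C\lambda^4$ give $E\xi^4+Ev^2\le C$. This implies all three moment inequalities.

Suppose $\lambda<1$. Then (\ref{U}) gives $U\ge\pi X(X-3)\ge-2\pi$, so again $\xi\ge-4$. If $X=0$, then $v=0$ and $|\xi|\le2\lambda$. If $X=1$, then $v=0$ and $|\xi|\le4$. If $X=2$, then $\sqrt v=2/\{(n-1)\theta\}$, and (\ref{U}) gives $|\xi-\sqrt v|\le8$. Together with (\ref{crude}), this shows that $|\xi^2-v|$ is at most
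\[
C\lambda^2,\quad C,\quad C/\lambda,\quad CX^4/\lambda^2\qquad\text{for }X=0,\ X=1,\ X=2,\ X\ge3,
\]
respectively. Also $\xi^4+v^2\le CX^8/\lambda^4$ for $X\ge2$. Summing against $P(X=x)\le\lambda^x/x!$ gives the three inequalities. \qed

\section{Proof of Lemma \ref{expo}}
By continuity we may take $z>1$. Put $x=-z$ and $Z=\sigma G+\sum_jw_j(\cE_j-1)$. Every such $Z$ has a density, so $P(Z\le x)$ is continuous on the compact set of admissible $(\sigma,w)$. Choose a maximizer. Its value is at least $\bar\Phi(z)>0$, and it suffices to show that it has $w=0$. Suppose not. Discard the zero weights and put $\omega=\sum_jw_j$. If $\sigma=0$, then $P(Z\le x)>0$ forces $\omega>z$.

Let $F$ and $f$ be the distribution function and density of $Z$, and let $f_j$ be the density of $Z+w_j\cE_0$. If $\sigma>0$, these are smooth in the argument $y$ and in $(\sigma,w)$. If $\sigma=0$, they are smooth in $(y,w)$ for $y>-\omega$, because
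\[
F(y)=\int_{u_j\ge0,\ \sum u_j\le1}\ \prod_j\frac{y+\omega}{w_j}e^{-(y+\omega)u_j/w_j}\,du,
\]
and similarly for $Z+w_j\cE_0$. In both cases $f(x)>0$. We have
\begin{equation}\label{ident}
f=f_j+w_jf_j',\qquad-yf(y)=\sigma^2f'(y)+\sum_jw_j^2f_j'(y),\qquad\frac{\partial F}{\partial w_j}=w_jf_j',
\end{equation}
and $\partial F/\partial\sigma=\sigma f'$ when $\sigma>0$. To verify these, note that for imaginary $t$,
\[
Ee^{-tZ}=e^{\sigma^2t^2/2}\prod_j\frac{e^{tw_j}}{1+tw_j},
\]
and that passing from $f$ to $f_j$ divides this transform by $1+tw_j$. Its logarithmic derivatives in $t$, $w_j$ and $\sigma$ are $\sigma^2t+\sum_jtw_j^2/(1+tw_j)$, $t^2w_j/(1+tw_j)$ and $\sigma t^2$. The identities therefore hold as distributions, and hence pointwise near $x$.

The Lagrange conditions in the positive coordinates give a number $\kappa$ with $f_j'(x)=\kappa$ for all $j$, and with $f'(x)=\kappa$ if $\sigma>0$. The second identity in (\ref{ident}) then gives $\kappa=zf(x)$. Differentiate that identity and use $w_jf_j''=f'-f_j'$. At $x$ this yields $zf'-f=\sigma^2f''+\omega(f'-zf)$, that is,
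\begin{equation}\label{key}
0<(z^2-1)f(x)=\sigma^2f''(x)+(\omega-z)\{f'(x)-zf(x)\}.
\end{equation}

\emph{Case $\sigma=0$.} Here (\ref{key}) gives $f'(x)>zf(x)$. Since $F$ is bounded and is smooth near $x$, Taylor's formula shows that as $t\downarrow0$,
\[
P(\sqrt{1-t}\,Z+\sqrt t\,G\le x)=F(x)+\frac t2\{f'(x)-zf(x)\}+o(t).
\]
The variable on the left is admissible, so this contradicts maximality.

\emph{Case $\sigma>0$.} Here $f'(x)=zf(x)>0$, so (\ref{key}) gives $f''(x)>0$. The set $\{f''<0\}$ is an interval, by the classical variation diminishing argument, which we recall. The property holds for a normal density. Suppose it holds for a density $h$, and let $g$ be the convolution of $h$ with the exponential density of mean $w$. Then
\[
we^{y/w}g''(y)=\int_{-\infty}^ye^{u/w}h''(u)\,du.
\]
The right side starts at zero and is successively nondecreasing, decreasing and nondecreasing. So the set where it is negative is an interval, and induction applies.

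Since $f'(x)>0$ and $f$ is integrable, the interval $\{f''<0\}$ meets $(x,\infty)$. It does not contain $x$, so $f''\ge0$ on $(-\infty,x]$. As $f''(x)>0$, we get $f'(y)<f'(x)$ for all $y<x$. Thus
\[
\kappa=f_j'(x)=Ef'(x-w_j\cE_0)<f'(x)=\kappa,
\]
a contradiction. \qed

\section{Proof of Lemma \ref{self}}
We use three known results.
\begin{enumerate}
\item[(a)] For $y\in[0,\infty)^k$ let $\Psi(y)=P(\sumk y_i\cE_i\le\sum_{i=0}^k\cE_i)$. If the random vector $\mathbf y$ has independent nonnegative coordinates with means at most one, then $P(\Psi(\mathbf y)\le u)\le u$ for all $u\ge0$. This was conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). It is restated in Fu et al.\ (2026), who also derive a tail inequality from it by bounding $\Psi$ pointwise.
\item[(b)] A log-concave density with variance $v$ is bounded by $v^{-1/2}$ (Lov\'asz and Vempala (2007), Lemma 5.5). Every nonzero linear combination of the $\cE_i$ has a log-concave density.
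\item[(c)] Suppose a sum of independent centered variables has variance $\sigma^2>0$, and let $\beta$ be the sum of their third absolute moments. Its distribution function differs from that of $\sigma G$ by at most $\beta/\sigma^3$ uniformly (the Berry--Esseen theorem), and by at most $\beta/\sigma^2$ in $L^1$ (Goldstein (2010)).
\end{enumerate}

Let $w$ be a unit vector with all $w_i\ge-\eta$, where $\eta>0$. Write $Z=\sum_iw_i(\cE_i-1)=Z_++Z_-$, splitting the terms by the sign of $w_i$, and let $\sigma^2=Var(Z_-)$. Since $E|\cE_1-1|^3=12/e-2<5/2$, the sum $Z_-$ has $\beta\le5\eta\sigma^2/2$.

Replacing $Z_-$ by $\sigma G$ changes $P(Z\le-z)$ by at most $5\sqrt2\,\eta/2<4\eta$. For $\sigma^2\ge1/2$ this follows from the uniform bound in (c). For $0<\sigma^2<1/2$ it follows from the $L^1$ bound, because the density of $Z_+$ is at most $\sqrt2$ by (b). Lemma \ref{expo} now gives
\[
P(Z\le-z)\le\bar\Phi(z)+4\eta.
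\]

Fix values of $\xi_1,\ldots,\xi_k$ in the event of the lemma. Take $w_i=\xi_i/\sqrt Q$, $\eta=c/b$ and $y_i=1+\xi_i/c$. The density of $Z$ is at most one by (b). With probabilities taken over the $\cE_i$ only,
\[
\Psi(y)=P\Big(\sum_i\xi_i\cE_i\le c\cE_0\Big)\le P(Z\le-z+h+\eta\cE_0)\le\bar\Phi(z)+h+5\eta.
\]
The variables $1+\xi_i/c$ are independent and nonnegative with mean one, so (a) completes the proof. \qed

\section{Proof of Theorem \ref{size}}
We may assume that $K$ exceeds a large absolute constant. With the notation of Lemma \ref{mom}, put
\[
S=\sumk\xi_i,\qquad Q=\sumk\xi_i^2,\qquad D=\sumk(\xi_i^2-v_i),\qquad R=\frac1\theta\sumk r_is_i.
\]
By (\ref{dec}) and (\ref{coef}),
\begin{equation}\label{red}
T/\theta\le S+R,\qquad\hV_1/\theta^2\ge(1-1/k)(Q-D).
\end{equation}
The variance of $S$ may be dominated by very unlikely events, so we work on a different scale. Let $g(t)=\sum_i\min(1,t\ell_i)$. This function is continuous and nondecreasing, with $g(1)=K$ and $g\le k$. Hence there is $B\ge1$ with $g(B)=B^2$, and $K\le B^2\le k$. Set
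\[
\epsilon=B^{-1/3},\qquad b=B^{17/18}.
\]
Since $K$ is large, $1/k\le\epsilon\le1/4$ and $b\ge8$. We bound three exceptional events.

\emph{(i) The event $\{S\ge-b,\ Q\le b^2\}$.} For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$, $1+x\ge\max(1,|x|)/2$ and $1-e^{-x^2}\ge\min(1,x^2)/2$. Therefore
\begin{equation}\label{elem}
e^{x-2x^2}\le(1+x)e^{-x^2}\le1+x-\tfrac14\min(x^2,|x|).
\end{equation}
Since $E\xi_i^2>2$ and $E\xi_i^4\le C\ell_i^{-2}$, there is an absolute $C_1\ge1$ with $E[\xi_i^2;|\xi_i|\le C_1/\ell_i]\ge1$. It follows that $E\min(\xi_i^2,b|\xi_i|)\ge\min(1,b\ell_i)/C_1$. Also $g(b)\ge(b/B)g(B)=bB$. Applying (\ref{elem}) to $\xi_i/b\ge-1/2$ and using independence, we obtain
\[
E\exp\Big(\frac Sb-\frac{2Q}{b^2}\Big)\le\exp\Big(-\frac{g(b)}{4C_1b^2}\Big)\le\exp\Big(-\frac{B^{1/18}}{4C_1}\Big)\le C\epsilon.
\]
On event (i) the exponent on the left is at least $-3$, so its probability is at most $C\epsilon$.

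\emph{(ii) The event $\{R>\epsilon b\}$.} Since $R\ge0$ and $ER=1$, its probability is at most $B^{-11/18}\le\epsilon$.

\emph{(iii) The event $\{D>\epsilon b^2\}$.} Let $t=\epsilon b^2=B^{14/9}$. The terms of $D$ are independent and centered. Apply Chebyshev's inequality to the sum of those with $\ell_i\ge t^{-1/2}$, and Markov's inequality to the sum of the others. Lemma \ref{mom} and $\sqrt t\le B$ give
\[
P(D>t)\le C\sum_{\ell_i\ge t^{-1/2}}\frac1{\ell_it^2}+C\sum_{\ell_i<t^{-1/2}}\frac{\ell_i}t\le Ct^{-3/2}g(\sqrt t)\le CB^{-7/3}B^2=C\epsilon.
\]

Now suppose that $T>z\hV_1^{1/2}$ and that none of (i)--(iii) occurs. Then $S>-R\ge-b$, so $Q>b^2$. Hence $R\le\epsilon\sqrt Q$ and $D\le\epsilon Q$, and (\ref{red}) gives
\[
S>z(1-\epsilon)\sqrt Q-\epsilon\sqrt Q\ge z(1-2\epsilon)\sqrt Q.
\]
Let $z'=\max\{1,z(1-2\epsilon)\}$, so that $z(1-2\epsilon)\ge z'-2\epsilon$. Apply Lemma \ref{self} with $z'$, $h=2\epsilon$ and $c=4$. The probability of the present event is at most
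\[
\bar\Phi(z')+2\epsilon+20/b\le\bar\Phi(z)+2\epsilon z\phi(z/2)+22\epsilon\le\bar\Phi(z)+C\epsilon.
\]
Adding the probabilities of (i)--(iii) and using $\epsilon\le K^{-1/6}$ finishes the proof. \qed

\section{Proof of Theorem \ref{sharp}}
Let $n_i=k$ and $\pi=\sqrt{2\mu}\,k^{-3/2}$, with $\mu>0$ fixed. Then $W_k=\#\{i:X_i=2\}$ converges in distribution to $W\sim Poisson(\mu)$. Also $P(\max_iX_i\ge3)\le k(k\pi)^3\to0$ and $\sum_iX_i=N\pi(1+o_p(1))$. Since $kN\pi^2=2\mu$ and $k\theta\to0$, equations (\ref{dec}) and (\ref{U}) and the definitions of the variance estimators give
\[
kT/2=W_k-\mu+o_p(1),\qquad k^2\hV_1/4=W_k+o_p(1),\qquad k^2\hV_{1*}/4=\mu+o_p(1).
\]

\begin{enumerate}
\item If $\mu<\mu_z$, then $1-\mu>z\sqrt\mu$, so $\liminf P(T_{new2}>z)\ge P(W\ge1)$. Let $\mu\uparrow\mu_z$. For the strict inequality, note that $z^2=(1-\mu_z)^2/\mu_z>1/\mu_z-2$. Thus
\[
1-e^{-\mu_z}\ge\frac{\mu_z}{1+\mu_z}>\frac1{z^2+3}>\phi(z)\ge\bar\Phi(z).
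\]
Here we used that $(z^2+3)\phi(z)$ decreases on $[1,\infty)$ and that $4\phi(1)<1$.

\item Let $\Gamma_m=\cE_1+\cdots+\cE_m$. If $\mu<m-z\sqrt m$, then
\[
\liminf P(T_{new1}>z)\ge P(W\ge m)=P(\Gamma_m\le\mu).
\]
Let $\mu\uparrow m-z\sqrt m$. The one-term Edgeworth expansion gives
\[
P(\Gamma_m\le m-z\sqrt m)=\bar\Phi(z)+\frac{(1-z^2)\phi(z)}{3\sqrt m}+o(m^{-1/2}),
\]
which exceeds $\bar\Phi(z)$ for large $m$.

\item Take instead $\pi=k^{-2}$, $n_i=k^3$ for $i\le m$, and $n_i=4$ for $i>m$. Then $K\to m$, and with probability tending to one the small groups have no events. For $i\le m$, the $Y_i/\sqrt{n_i\theta}$ have independent standard normal limits, while $s_i/\theta$ and $q_i/\theta^2$ tend to one in probability. Hence $T/\theta\to\chi^2_{m-1}-(m-1)$ in distribution and $\hV_1/\theta^2\to2m$ in probability. By the Edgeworth expansion, the limiting rejection probability is
\[
P\big(\chi^2_{m-1}-(m-1)>z\sqrt{2m}\big)=\bar\Phi(z)+\frac{\sqrt2(z^2-1)\phi(z)}{3\sqrt m}+o(m^{-1/2}).
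\]
This proves the claim. \qed
\end{enumerate}

\section{Proof of Theorem \ref{power}}
Let $J=\{i:(\theta_i+1/n_i)^2>V\}$ and $\theta_{\max}=\max_i\theta_i$. Lemma \ref{mom} gives $EU_i^4+Eq_i^2\le C\theta_i^2(\theta_i+1/n_i)^2$, and this is trivial when $\theta_i=0$. Therefore
\[
\sum_{i\in J}\theta_i^2\le LV,\qquad\sum_{i\notin J}(EU_i^4+Eq_i^2)\le CLV^2,\qquad\theta_{\max}^4\le LV^2.
\]
By the first bound, the groups in $J$ contribute $o_p(\sqrt V)$ to $\sum_iU_i$ and $o_p(V)$ to $\sum_ia_iq_i$. By the second, Lyapunov's theorem and Chebyshev's inequality apply to the other groups. So $\sum_iU_i/\sqrt V\to N(0,1)$ in distribution and $\sum_ia_iq_i/V\to1$ in probability.

For large $k$ some index lies outside $J$, so $1/N\le\sqrt V$. Hence $E\sum_i\cA_{2i}s_i\le\theta_{\max}/N=o(V)$. With (\ref{coef}), this gives $\hV_1/V\to1$ in probability. The linear term in (\ref{dec}) has variance at most $4\Delta\theta_{\max}$, and the last two terms are $O_p(\theta_{\max})$. Since $\theta_{\max}=o(\sqrt V)$,
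\[
T=\Delta+\sumk U_i+o_p(\Delta+\sqrt V).
\]
The first claim follows by passing to subsequences on which $\Delta/\sqrt V$ converges in $[0,\infty]$.

Under $H_0$ we have $|J|=o(k)$, and $n_i\theta\ge\theta/\sqrt V\ge(3k)^{-1/2}$ for $i\notin J$. So $N\theta\to\infty$, and the pooled estimators of $\theta$ and $\theta^2$ are ratio consistent. It follows as above that $\hV_{1*}/V\to1$ in probability. \qed

\section{Proof of Theorem \ref{minimax}}
Since $|\theta_i-\bar\theta|\le|\pi_i-\bar\pi|$, we have
\begin{equation}\label{spread}
\sumk(\theta_i-\bar\theta)^2\le\Delta/n_*.
\end{equation}
For the lower bounds we use random signs, a standard device (Ingster and Suslina (2003)). Write $\theta=p(1-p)$ and let $\pi_i=p+\gamma_ih_i$, where the $\gamma_i$ are independent and uniform on $\{-1,1\}$. Then
\begin{equation}\label{prior}
\Delta=\sumk n_ih_i^2-H,\qquad H=\frac1N\Big(\sumk n_i\gamma_ih_i\Big)^2,\qquad EH\le\max_in_ih_i^2.
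\end{equation}
In terms of the Bernoulli trials $I_{ij}$, the likelihood ratio against $\pi_i\equiv p$ is
\begin{equation}\label{lr}
\prod_{i=1}^k\prod_{j=1}^{n_i}\{1+\gamma_ih_i(I_{ij}-p)/\theta\}.
\end{equation}

\medskip\noindent\emph{Proof of 1.} We may take $\rho=\Delta/\tau$. By (\ref{spread}), $V\le C(k\bar\theta^2+\Delta/n_*)\le C\rho\tau^2$. So $E\hV_1\le V+\bar\theta/N\le C\rho\tau^2$. Since $\max_i\theta_i\le\sqrt V$, (\ref{dec}) gives
\[
E|T-\Delta|\le\sqrt V+2(\Delta\sqrt V)^{1/2}+2\bar\theta\le C\rho^{3/4}\tau.
\]
If the test does not reject, then $\rho\tau\le|T-\Delta|+z\hV_1^{1/2}$. Markov's inequality gives the result.

\medskip\noindent\emph{Proof of 2.} Let $h=\sqrt{10\rho}\le1/2$. Suppose first that $n_*p\sqrt k\le1$. Give one smallest group the proportion $p+h/n_*$ and all other groups the proportion $p$. Then $\bar\pi=p+h/N\le3p/2$ and $\tau\le5/(2n_*)$. Moreover
\[
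\Delta=h^2(1/n_*-1/N)\ge h^2/(2n_*)\ge\rho\tau.
\]
Coupling the $n_*$ trials shows that the total variation distance from the null is at most $h$.

Suppose now that $n_*p\sqrt k>1$. Use random signs with $n_ih_i^2=h^2p/\sqrt k$. Then $h_i\le p/2$, so $\bpi\in\mathcal N(p)$ and $\tau\le5p\sqrt k/2$. By (\ref{prior}) and Markov's inequality, the event $\{\Delta\ge h^2p\sqrt k/4\}$ has probability at least $1-4/(3k)\ge1/3$. On this event $\Delta\ge\rho\tau$, and we condition the prior on it.

For sign vectors $\gamma$ and $\gamma'$, the null expectation of the product of their likelihood ratios is
\[
\prod_i(1+\gamma_i\gamma_i'h_i^2/\theta)^{n_i}\le e^{uG_k},\qquad G_k=k^{-1/2}\sum_i\gamma_i\gamma_i',\qquad u=h^2p/\theta\le2h^2.
\]
So the chi-square divergence of the mixture from the null is at most $9E|e^{uG_k}-1|$, where the expectation is over unconditioned signs. Since $Ee^{2uG_k}\le e^{2u^2}$ and $Ee^{uG_k}\ge1$, this is at most $9(e^{2u^2}-1)^{1/2}\le Ch^2$. The total variation distance is therefore at most $Ch$. In both cases some admissible $\bpi$ has power at most $\alpha+Ch$.

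\medskip\noindent\emph{Proof of 3.} On $\mathcal N(p)$, $\bar\theta$ is of the order of $p$, so $\tau$ is of the order of $\bar\theta\sqrt A$. Take any sequence $\bpi\in\Theta_k$ and a subsequence on which $\Delta/(\bar\theta\sqrt A)\to\rho_1\in[\rho,\infty]$. If $\rho_1=\infty$, the power tends to one by part 1. Otherwise the right side of (\ref{spread}) is $o(k\bar\theta^2)$. Then $V/(A\bar\theta^2)\to1$ and $\max_i(\theta_i+1/n_i)=o(\sqrt V)$, so $L\to0$. By Theorem \ref{power} the power tends to $\bar\Phi(z-\rho_1)$. Hence the minimum power of $T_{new1}$ has lower limit at least $\bar\Phi(z-\rho)$.

For the converse, fix $\rho_2>\rho$ and use random signs with
\[
h_i^2=\frac{2\rho_2\theta}{(n_i-1)\sqrt A}.
\]
Then $\max_ih_i/p\to0$, so $\bar\theta/\theta\to1$ uniformly in the signs. Also $\sum_in_ih_i^2=\rho_2\theta\sqrt A$ and $EH=O(\theta/\sqrt k)$. By (\ref{prior}), the prior probability of $\Theta_k$ tends to one.

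Averaging (\ref{lr}) over the signs gives $\Lambda=\prod_i(1+\eta_i)$. By (\ref{U}), $\eta_i=\rho_2\xi_i/\sqrt A+\zeta_i$, where $\xi_i$ is computed at $\pi_i=p$ and $\zeta_i$ collects the terms of even degree at least four. Under the null, $E\zeta_i=0$, and orthogonality and Lemma \ref{mom} give
\[
E\zeta_i^2\le\sum_{m\ge4}\frac{(n_ih_i^2/\theta)^m}{m!}=O(k^{-2}),\qquad\frac1{A^2}\sumk E\xi_i^4\le\frac C{k\min(1,n_*\theta)^2}\to0.
\]
Hence $\sum_i\eta_i\to N(0,\rho_2^2)$ in distribution, while $\sum_i\eta_i^2\to\rho_2^2$ and $\max_i|\eta_i|\to0$ in probability. So $\Lambda\to\exp(\rho_2G-\rho_2^2/2)$ in distribution. Both $\Lambda$ and its limit have mean one, so $\Lambda$ is uniformly integrable. With $t=\exp(\rho_2z-\rho_2^2/2)$, the average power of $\psi_k$ satisfies
\[
E(\psi_k\Lambda)\le tE\psi_k+E(\Lambda-t)_+\le\bar\Phi(z-\rho_2)+o(1).
\]
Letting $\rho_2\downarrow\rho$ proves the upper bound. It applies to $T_{new1}$ as well, since that test has asymptotic level $\alpha$ at $p$ by Theorem \ref{power}. \qed

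\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cai, T. T., Ke, Z. T. and Turner, P. (2023). Testing high-dimensional multinomials with applications to text analysis. arXiv:2301.01381.
\item Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P. and Zhou, Z. (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.
\item Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Mathematical Methods of Statistics} 14, 451--467.
\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability} 38, 1672--1689.
\item Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
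\item Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms} 30, 307--358.
\item Park, J. (2017). Testing homogeneity of proportions from sparse binomial data with a large number of groups. arXiv:1712.03317.
\item Rempa{\l}a, G. A. and Weso{\l}owski, J. (2016). Double asymptotics for the chi-square statistic. arXiv:1609.03060.
\item Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probability Theory and Related Fields} 126, 184--202.
\item Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
\end{list}
\end{document}
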